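\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Get}{\textsc{Get}}
\newcommand{\Put}{\textsc{Put}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_\Gamma}

\title{A Constant-Factor Approximation for Non-Preemptive\\
Mixed-Criticality Scheduling with Arbitrarily Many Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization for $n$ non-preemptive mixed-criticality (F-shaped) jobs on one processor, without release times or deadlines. The number $L$ of criticality levels is part of the input. The approximation ratios previously known to be achievable in polynomial time grow linearly with $L$. We give a deterministic $128$-approximation for all $L$. We also compute, in time polynomial in the input length and in $1/\epsilon$, a schedule of makespan at most $(1+\epsilon)\cdot\OPT+(\log n/\epsilon)^{O(1)}\cdot P$, where $P$ is the largest processing time. Under the Gap Exponential Time Hypothesis, the additive term cannot be dropped: a $(1+\epsilon)$-approximation needs time $N^{\Omega(1/\epsilon)}$ on inputs of length $N$.
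\end{abstract}

\section{Introduction}\label{sec:intro}

In a safety-critical system, jobs of different importance often share one resource according to a timetable that is fixed in advance. An important job is allowed to overrun, in which case the less important jobs in its way are skipped. Hanz\'alek, Tunys, and \v{S}\r{u}cha~\cite{HTS} modeled this situation with \emph{F-shaped} jobs. A job $j$ has a criticality, or \emph{height}, $h_j\in\{1,\dots,L\}$ and processing times $p_j(1)\le\dots\le p_j(h_j)$. When it starts at time $\sigma(j)$, it occupies the interval
\[
\bigl[\,\sigma(j),\ \sigma(j)+p_j(\ell)\,\bigr)
\]
on each level $\ell\le h_j$. The intervals on each level have to be disjoint, and the makespan is to be minimized. This is the \emph{non-preemptive mixed-criticality match-up scheduling problem}. We consider it on one processor and without release times or deadlines.

The problem is strongly NP-hard already for $L=2$~\cite{HTS}. Novak, \v{S}\r{u}cha, and Hanz\'alek~\cite{NSH16,NSH19} obtained an $L$-approximation by scheduling the jobs of each height separately. Hsieh, Kao, Liu, and Wang~\cite{HKLW} treated the heights in pairs, using a polynomial-time approximation scheme (PTAS) for two levels, and reached the ratio $\lceil L/2\rceil(1+\epsilon)$. To our knowledge, no polynomial-time algorithm with ratio $o(L)$ has been published. We show that the ratio need not depend on $L$ at all.

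\paragraph*{Further Related Works}
The case $L=2$ amounts to job scheduling under base and additional fees~\cite{HKLW}, a problem also known as extensible bin packing with unequal bin sizes~\cite{DS}. It has a PTAS by Epstein and Tassa~\cite{ET} and an efficient PTAS (EPTAS), that is, one running in time $f(\epsilon)\cdot N^{O(1)}$, by Levin~\cite{Levin}. For triangular jobs, where $L$ is unbounded but all jobs have the same shape up to scaling, D\"urr et al.~\cite{Durr} gave a $1.5$-approximation and a quasi-polynomial-time approximation scheme. Preemptive mixed-criticality models go back to Vestal~\cite{Vestal} and are surveyed in~\cite{BD}.

Guarantees with an additive term proportional to the largest item are classical for bin packing~\cite{FL,KK} and for dynamic storage allocation~\cite{BKKRT}. In both problems the load determines the optimum up to a constant factor. For F-shaped jobs, the optimum can exceed the load of every level by a factor $\Omega(L)$; see the end of Section~\ref{sec:const}.

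\paragraph*{Our Results and Discussion}
Let $P$ be the largest processing time and $N$ the input length. With $L$ part of the input, we show that
\begin{enumerate}
\item there is a deterministic polynomial-time $128$-approximation (Theorem~\ref{thm:const}),
\item a schedule of makespan at most $(1+\epsilon)\cdot\OPT+(\log n/\epsilon)^{O(1)}\cdot P$ can be computed deterministically in time $(N/\epsilon)^{O(1)}$ (Theorem~\ref{thm:scheme}), and
\item under the Gap Exponential Time Hypothesis (Gap-ETH), a $(1+\epsilon)$-approximation needs time $N^{\Omega(1/\epsilon)}$, so that, unlike for $L=2$, there is no EPTAS (Theorem~\ref{thm:hard}).
\end{enumerate}
The second result gives ratio $1+O(\epsilon)$ in fully polynomial time whenever the longest job is shorter than the optimal makespan by a suitable factor $(\log n/\epsilon)^{O(1)}$. The third shows that some restriction of this kind is needed.

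Both algorithms build a schedule from the lowest level upward, by wrapping each job around partial schedules of lower jobs. The main obstacle is that the nesting can have depth $n$, with each job widening the partial schedule by a tiny amount. These amounts add up, and the width they create may be needed by higher jobs. They can therefore be neither discarded nor rounded one at a time.

For the first result we introduce a family of lower bounds, one pair for every non-increasing sequence of thresholds on the levels. We then design a greedy procedure whose cost is always certified by bounds from this family. For the second result we compress the nesting to depth $(\log n/\epsilon)^{O(1)}$, describe the compressed schedules by a linear program, and spread the tiny increments evenly by a discrepancy argument.

We have not optimized the constant $128$, which is below $\lceil L/2\rceil$ only for $L>256$. We leave open whether there is a PTAS for unbounded $L$, and whether the additive term in the second result can be made independent of $n$.

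\paragraph*{Organization of this Paper}
Section~\ref{sec:def} defines the problem and describes schedules as nested blocks. Sections~\ref{sec:const} and~\ref{sec:scheme} contain the two algorithms, and Section~\ref{sec:hard} the lower bound. Three technical lemmas are proved in Appendix~\ref{sec:app}.

\section{Problem Definition and Notations}\label{sec:def}

An instance is a set $J$ of $n\ge2$ jobs. Job $j$ has a height $h_j\in[L]:=\{1,\dots,L\}$ and positive integer processing times $p_j(1)\le\dots\le p_j(h_j)$. We put $p_j(0):=0$, $P_j:=p_j(h_j)$, and $P:=\max_jP_j$. A schedule $\sigma\colon J\to\mathbb R_{\ge0}$ is \emph{feasible} if any two distinct jobs $i,j$ satisfy
\[
\sigma(i)+p_i(\ell)\le\sigma(j)\quad\text{or}\quad\sigma(j)+p_j(\ell)\le\sigma(i),
\qquad\text{where }\ell=\min\{h_i,h_j\}.
\]
Its makespan is $T(\sigma):=\max_j(\sigma(j)+P_j)$, and $\OPT$ is the least makespan of a feasible schedule. Rounding start times down shows that some optimal schedule is integral. A level that is not the height of any job can be deleted, so we assume $L\le n$. Logarithms are binary unless a base is shown.

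The following notion extends the covering blocks used in~\cite{NSH16} for two and three levels. A \emph{block} is a feasible schedule of a subset of the jobs, together with a \emph{width} that is at least its makespan. It is \emph{available at level $t$} if all its jobs have height less than $t$. Blocks on disjoint job sets can be concatenated, and their widths add. Our algorithms \emph{buy} empty blocks, which are available at every level, and insert jobs by the next lemma. Since this creates no new width, the final makespan is at most the total width bought.

\begin{lemma}\label{lem:wrap}
Let $B_1,\dots,B_k$ be blocks on disjoint subsets of $J\setminus\{j\}$. Let job $j$ \emph{take} them at levels $t_1\le\dots\le t_k\le h_j$, where $B_i$ is available at level $t_i$. Suppose that, for every $\ell\le h_j$, the blocks taken at levels at most $\ell$ have total width at least $p_j(\ell)$. Then concatenating $B_1,\dots,B_k$ and starting $j$ at time $0$ gives a block of the same total width, available at level $h_j+1$.
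\end{lemma}
\begin{proof}
A job of height $\ell$ in $B_i$ has $\ell<t_i$. All blocks taken at levels at most $\ell$ thus precede $B_i$, and the job starts at time $p_j(\ell)$ or later. The total width is at least $P_j$.
\end{proof}

Conversely, let $\sigma$ be a feasible schedule. For $\ell\le h_j$, the \emph{level-$\ell$ cell} of $j$ is the half-open interval from $\sigma(j)$ to the next start of a job of height at least $\ell$, or to $T(\sigma)$ if there is none. Its length $w_j(\ell)$ is at least $p_j(\ell)$, and the cells of one level are disjoint.

The \emph{forest of $\sigma$} has a node of width $W_i:=w_i(h_i)$ for each job $i$. The parent of $i$ is the last job of greater height that starts before $i$, if any, and we say that it takes $i$ at level $h_i+1$. In addition, each job $j$ has a \emph{leaf} of width $w_j(1)$ as a child, taken at level $1$.

\begin{lemma}\label{lem:forest}
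The children that $j$ takes at levels at most $\ell\le h_j$ have total width $w_j(\ell)$. The leaves have total width at most $T(\sigma)$.
\end{lemma}
\begin{proof}
For $\ell<h_j$, the children of $j$ of height $\ell$ are exactly the jobs of height $\ell$ that start in the level-$(\ell+1)$ cell of $j$. Their level-$\ell$ cells and that of $j$ partition this cell. The first claim follows by induction. The second holds because the level-$1$ cells are disjoint.
\end{proof}

\section{A 128-Approximation Algorithm}\label{sec:const}

We round all processing times up to powers of two. Doubling the start times shows that this at most doubles $\OPT$. In this section $\OPT$ refers to the rounded instance, for which we give a $64$-approximation.

The only choice we optimize is, for each job, the level at which it receives a block of its full length. A level $r\in[h_j]$ is a \emph{switch level} for $j$ if $p_j(r-1)\le P_j/2$. A \emph{threshold sequence} is a real vector $X$ with $X_1\ge\dots\ge X_{L+1}\ge0$. Define
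\begin{align*}
\alpha_j(r,X)&:=\max\bigl\{0,\ \min\{P_j/2,\,X_r\}-X_{h_j+1}\bigr\},\\[2pt]
\beta_j(r,X)&:=\begin{cases}
\max_{1\le\ell<r}\min\{p_j(\ell),X_\ell\},&\text{if $r>1$ and $X_{h_j+1}\le P_j/2$},\\
0,&\text{otherwise}.\end{cases}
\end{align*}
The function $\alpha_j$ is non-increasing in $r$; it measures the cost of holding a wide block from a low level on. The function $\beta_j$ is non-decreasing in $r$; it measures the narrow blocks that the job uses up before it switches.

\begin{lemma}\label{lem:lb}
There are switch levels $r^*_j$ such that $\sum_j\alpha_j(r^*_j,X)\le\OPT$ and $\sum_j\beta_j(r^*_j,X)\le\OPT$ for every threshold sequence $X$.
\end{lemma}
\begin{proof}
Consider the forest of an optimal schedule, and let $r^*_j$ be the first level $\ell$ with $w_j(\ell)>P_j/2$. This is a switch level. Given $X$, assign the value $\min\{w,X_t\}$ to a child of width $w$ taken at level $t$. Let $f_j$ be the total value of the children of $j$ minus $\min\{W_j,X_{h_j+1}\}$. In $\sum_jf_j$, the value of each non-leaf child $i$ cancels against the term subtracted in $f_i$. Hence $\sum_jf_j\le\OPT$ by Lemma~\ref{lem:forest}.

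Fix $\ell\le h_j$, and split the children of $j$ into those taken at levels at most $\ell$ and the rest. As $X$ is non-increasing and $w\mapsto\min\{w,X_t\}$ is subadditive,
\[
f_j\ \ge\ \min\{w_j(\ell),X_\ell\}+\min\{W_j-w_j(\ell),X_{h_j+1}\}-\min\{W_j,X_{h_j+1}\}.
\]
Taking $\ell=h_j$ gives $f_j\ge0$, and then $\ell=r^*_j$ gives $f_j\ge\alpha_j(r^*_j,X)$. If $\ell<r^*_j$ and $X_{h_j+1}\le P_j/2$, then $W_j-w_j(\ell)\ge P_j/2\ge X_{h_j+1}$ and the last two terms cancel. Thus $f_j\ge\beta_j(r^*_j,X)$.
\end{proof}

We next describe the greedy component, a variant of the buddy system for memory allocation~\cite{Knowlton}. A \emph{pool} stores blocks whose widths are powers of two, and is initially empty. The operation $\Put$ adds such a block. The operation $\Get(x)$, for a power of two $x$, repeatedly removes a widest block among those of width at most $x$, until the removed width is $x$ or no such block is left. It buys an empty block for the missing width, if any, and returns the concatenation. The removed width cannot jump over $x$, since it is always a multiple of the width of the next block.

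The operations are grouped into levels $1,\dots,L+1$, and on each level the $\Put$s precede the $\Get$s. Given $X$, an operation on level $\ell$ is \emph{light} if the block it adds or returns has width less than $X_\ell$.

\begin{lemma}[Section~\ref{app:pool}]\label{lem:pool}
For any such sequence of operations, we can compute in polynomial time a threshold sequence $X$, each entry of which is zero or a power of two, such that the width bought is at most the total width of the light $\Get$s minus the total width of the light $\Put$s.
\end{lemma}

Algorithm~\ref{alg:build} uses a pool twice. The first use is a rehearsal that places no job. It only decides which jobs will be nested around one another.

\begin{algorithm}[ht]
\caption{Build$(r)$, for switch levels $r=(r_j)_{j\in J}$}\label{alg:build}
\begin{algorithmic}[1]
\State Run a pool in which each job $j$ calls $\Get(P_j)$ on level $r_j$ and puts the block back on level $h_j+1$. A returned block counts as new unless it was in the pool as a whole. The jobs that receive the same block form a \emph{chain}, in the order in which they receive it.
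\State Let $d_j:=p_j(r_j-1)$. Cut each chain, with block width $x$, greedily into maximal consecutive \emph{tracks} with $\sum_jd_j\le x$.
\State Run a second pool, in which each track $j_1,\dots,j_q$ of width $x$ acts as follows. Here $s:=r_{j_1}$ and $e:=h_{j_q}+1$.
\Statex (a) On each level $\ell<r_j$, each job $j$ of the track gets and takes one \emph{side block} for each term of the binary expansion of $p_j(\ell)-p_j(\ell-1)$.
\Statex (b) On level $s$, job $j_1$ gets and takes a \emph{host} of width $x$. For $i>1$, job $j_i$ takes on level $r_{j_i}$ the block that Lemma~\ref{lem:wrap} yields for $j_{i-1}$.
\Statex (c) On level $e-1$, job $j_q$ gets and takes one \emph{filler} for each term of the binary expansion of $x-\sum_id_{j_i}$. Its block, of width $2x$, is put into the pool on level $e$.
\State \Return the concatenation of the blocks left in the second pool.
\end{algorithmic}
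\end{algorithm}

All jobs of a track of width $x$ have $P_j=x$, and $h_{j_{i-1}}<r_{j_i}$. Job $j$ has taken width exactly $p_j(\ell)$ by level $\ell<r_j$, and at least $P_j$ from level $r_j$ on. So Lemma~\ref{lem:wrap} applies, and the output is a feasible schedule of all jobs.

\begin{lemma}\label{lem:build}
Along with the output $\sigma$ of Algorithm~\ref{alg:build}, we can compute in polynomial time threshold sequences $X'$ and $X''$ such that
\[
T(\sigma)\ \le\ 24\sum_j\alpha_j(r_j,X')+8\sum_j\beta_j(r_j,X'').
\]
\end{lemma}
\begin{proof}
Let $R$ be the width bought in the rehearsal, and let $4X'$ be the sequence that Lemma~\ref{lem:pool} gives for it. Job $j$ contributes $P_j$ to the bound of that lemma if $4X'_{r_j}\ge2P_j$ and $4X'_{h_j+1}\le P_j$, and nothing otherwise. In the former case $\alpha_j(r_j,X')\ge P_j/4$. Hence $R\le4\sum_j\alpha_j(r_j,X')$.

Let $X$ be the sequence given for the second pool, and put $X'':=X/4$. The \emph{cost} of a track is the width of its light $\Get$s, minus $2x$ if its $\Put$ is light. By Lemma~\ref{lem:pool}, it suffices to bound the total cost by $6R+8\sum_j\beta_j(r_j,X'')$.

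Fix a track, and let $b$ be the sum of $\beta_j(r_j,X'')$ over its jobs. Call it \emph{final} if it is the last track of its chain. When $X_s\le2x$, all its jobs satisfy $X''_{h_j+1}\le P_j/2$, and we have two estimates.
\begin{enumerate}
\item[(i)] \emph{The light side blocks have total width at most $4b$.} Order the side blocks of $j$ by level and then by width. Each of them after the first doubles the width that $j$ holds. Suppose the last light one is obtained on level $\ell$. Just after it, $j$ holds at most $p_j(\ell)$, and at most twice the width of this block, hence at most $X_\ell$. Finally, $\min\{p_j(\ell),X_\ell\}\le4\beta_j(r_j,X'')$.
\item[(ii)] \emph{If the track is not final, then $X_{e-1}\le4b$.} Every job of the chain has $d_j\le x/2$, so maximality gives $\sum_jd_j>x/2\ge X_{e-1}/4$ on the track. Thus $b\ge\sum_j\min\{d_j,X_{e-1}/4\}\ge X_{e-1}/4$.
\end{enumerate}

The $\Get$s of the track have total width $2x$. So its cost is at most $2x$, and at most $0$ if $X_e\ge4x$. Assume $X_e\le2x$, and distinguish four cases.
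\begin{itemize}
\item Case (1): $X_s\ge4x$. We charge $2x$ to the rehearsal.
\item Case (2): $X_s=2x$, and either $X_e\le x$ or the track is final. We charge $2x$ to the rehearsal.
\item Case (3): $X_s=X_e=2x$ and the track is not final. By (ii), the cost is at most $4b$.
\item Case (4): $X_s\le x$. The host is not light. The widths of the light fillers are distinct powers of two below $X_{e-1}$, so by (i) the cost is at most $4b+X_{e-1}$. If the track is not final, this is at most $8b$ by (ii). Otherwise we charge $X_s\ge X_{e-1}$ to the rehearsal.
\end{itemize}

It remains to bound the charges by $6R$. The block of a chain consists of length $x$ bought in the rehearsal. Spread the charge of each track uniformly over this length. A fixed bought point lies in a sequence of chains, and hence of tracks. Along this sequence, the level $s$ of a track is at least the level $e$ of the previous one. Moreover, $x$ never decreases, and it at least doubles after a final track.

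Consequently, after a track of Case~(1) all tracks have $X_s/x\le2$, and after one of Case~(2) all have $X_s/x\le1$. Each of these cases thus occurs at most once, with density $2$. The densities $X_s/x$ of the final tracks of Case~(4) start at $1$ or less and at least halve from one to the next. The total density is at most $2+2+2=6$.
\end{proof}

\begin{theorem}\label{thm:const}
Non-preemptive mixed-criticality match-up scheduling has a deterministic polynomial-time $128$-approximation algorithm when $L$ is part of the input.
\end{theorem}
\begin{proof}
We use the round-or-cut method of Carr et al.~\cite{CFLP}. For an integer $T$, let $Q_T$ be the set of vectors $z\ge0$, with an entry $z_{j,r}$ for each job $j$ and each of its switch levels $r$, such that $\sum_rz_{j,r}=1$ for all $j$ and
\begin{equation}\label{eq:QT}
\sum_{j,r}z_{j,r}\,\alpha_j(r,X)\le T,\qquad\sum_{j,r}z_{j,r}\,\beta_j(r,X)\le T
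\end{equation}
for all threshold sequences $X$ with entries in $\{0,\tfrac14,\tfrac12,1,2,\dots,P\}$. The sequences of Lemma~\ref{lem:build} are of this form (see Section~\ref{app:pool}). By Lemma~\ref{lem:lb}, $Q_T\neq\emptyset$ if $T\ge\OPT$.

Given $z\ge0$ with $\sum_rz_{j,r}=1$, choose a median $r_j$, so that $\sum_{r\le r_j}z_{j,r}\ge\frac12$ and $\sum_{r\ge r_j}z_{j,r}\ge\frac12$. By monotonicity, $\alpha_j(r_j,X)\le2\sum_rz_{j,r}\alpha_j(r,X)$ for every $X$, and likewise for $\beta_j$. Run Algorithm~\ref{alg:build}. By Lemma~\ref{lem:build}, either $T(\sigma)\le48T+16T=64T$, or $X'$ or $X''$ yields an inequality of~\eqref{eq:QT} that $z$ violates.

With this separation procedure, the ellipsoid method~\cite{GLS} either finds a schedule of makespan at most $64T$ or certifies $Q_T=\emptyset$, in polynomial time. Since $\OPT$ is an integer, binary search on $T$ finds a schedule of makespan at most $64\cdot\OPT$. The initial rounding costs a further factor of~$2$.
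\end{proof}

\paragraph*{A Gap Example for the Load Bound.}
For each $\ell\in[L]$, take $2^\ell$ jobs of height $\ell$ with $P_j=2^{-\ell}M$ and processing time $1$ on all lower levels, where $M=2^{L+1}$. The load of every level is at most $2M$. With $X_\ell=2^{-\ell-1}M$, each job of height $\ell$ has $\alpha_j(r,X)\ge2^{-\ell-2}M$ for all $r$. Lemma~\ref{lem:lb} gives $\OPT\ge LM/4$.

\section{An Approximation Scheme with an Additive Term}\label{sec:scheme}

The scheme has two components, a linear program and a rounding procedure. We describe them first, and then give the algorithm and its analysis. We write $\Lambda$ for any quantity bounded by $(\log n/\epsilon)^{O(1)}$. After rescaling $\epsilon$, it suffices to reach makespan $(1+O(\epsilon))\OPT+\Lambda P$.

We may assume that $1/\epsilon$ is an integer with $32\le1/\epsilon\le n$, since for $n<1/\epsilon$ running the jobs one after another takes time at most $P/\epsilon$. Round all processing times up to multiples of $P/n$. This raises $\OPT$ by at most $P$, as is seen by delaying the $i$th job by $(i-1)P/n$. After scaling, all processing times lie in $[n]$ and $P=n$.

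Let $U$ be the least power of two with $U\ge2P/\epsilon$. For a sufficiently large absolute integer constant $\kappa$, define
\[
\lambda:=1+\log U,\quad \delta:=\frac\epsilon\lambda,\quad E:=\kappa\lambda^2,\quad
\eta:=\frac{\delta^2}{12E},\quad \mu:=\frac{3\eta}{\delta}=\frac{\delta}{4E},\quad H:=\frac{3\lambda}\eta,\quad\rho:=1-2\epsilon .
\]
Let $\Gamma$ be the set of integers in $[U]$ with at most $1+\lceil\log(H/\epsilon)\rceil$ significant binary digits. We call them \emph{nominal widths}. For $w\in[U]$, the largest element $\rd{w}$ of $\Gamma$ not exceeding $w$ is at least $(1-\epsilon/H)w$. The quantities $E$, $H$, $|\Gamma|$, and $U/P$ are all at most $\Lambda$.

\paragraph*{The Linear Program}
A \emph{type} is a tuple $\theta=(a,a',s,e)$ with $a,a'\in\Gamma$, $a\le a'\le(1+2\eta)a$, and $1\le s<e\le L+1$. A \emph{run} of this type \emph{requests} a block of nominal width $a$ at level $s$ and \emph{supplies} one of nominal width $a'$ at level $e$. In between, a sequence of jobs is wrapped around the block, each widening it slightly. In this way widths are rounded once per run and not once per job.

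A \emph{configuration} $C$ of job $j$ has a multiset of requests, each for a nominal width at a level in $[h_j]$, of total nominal width $d(C)\le U$. It \emph{covers} level $\ell$ if its requests at levels at most $\ell$ total at least $\rho\,p_j(\ell)$. There are two kinds.
\begin{itemize}
\item A \emph{principal} configuration covers all levels $\ell\le h_j$. It supplies a block of nominal width $\rd{d(C)}$ at level $h_j+1$.
\item A \emph{guest} configuration also specifies a type $\theta=(a,a',s,e)$, a level $r$ with $s\le r\le h_j<e$, and a \emph{credit} $c(C)\in\{0,d(C)\}$. It covers all levels $\ell<r$ and satisfies $a\ge\rho P_j$ and $d(C)\le2\eta a$. It \emph{occupies} the levels $r,\dots,h_j$ and supplies nothing.
\end{itemize}
Let $\Delta_C(b,\ell)$ be the number of requests minus the number of supplies of nominal width $b$ that $C$ makes at levels at most $\ell$. Define $\Delta_\theta(b,\ell)$ likewise for a run of type $\theta$. The program has non-negative variables $x_C$ for the configurations, $y_\theta$ for the numbers of runs, and $z_b$ for the numbers of empty blocks bought. It minimizes $T$ subject to
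\begin{align}
&\textstyle\sum_{C\text{ of }j}x_C=1&&\text{for all }j,\label{lp:job}\\
&\textstyle\sum_C\Delta_C(b,\ell)\,x_C+\sum_\theta\Delta_\theta(b,\ell)\,y_\theta\le z_b&&\text{for all }b\in\Gamma,\ \ell\in[L],\label{lp:pool}\\
&\textstyle\sum_{\text{guests $C$ of $\theta$ occupying $\ell$}}x_C\le(1-\delta)\,y_\theta&&\text{for all }\theta,\ \ell\in[L],\label{lp:load}\\
&\textstyle\sum_{\text{guests $C$ of $\theta$}}c(C)\,x_C=(1-\delta)(a'_\theta-a_\theta)\,y_\theta&&\text{for all }\theta,\label{lp:credit}\\
&\textstyle\sum_bb\,z_b\le T,\qquad\sum_\theta a_\theta\,y_\theta\le HT.\label{lp:cost}
\end{align}

\begin{lemma}[Section~\ref{app:lp}]\label{lem:lp}
The optimal value is at most $(1+4\epsilon)\bigl((1+\epsilon)\OPT+U\bigr)$. An optimal solution with polynomially many non-zero variables can be computed in polynomial time.
\end{lemma}

\paragraph*{The Rounding Procedure}
The second component follows from the method of Beck and Fiala~\cite{BF} and Karp et al.~\cite{KLRTVV}, applied to dyadic intervals.

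\begin{lemma}[Section~\ref{app:round}]\label{lem:round}
Suppose that each of finitely many items has an explicitly given probability distribution on a finite set of options. Each option carries a rational vector of $\ell_1$-norm at most $5$, whose coordinates are arranged in \emph{rows} of $m$ positions. Then we can select one option per item, deterministically and in polynomial time, with the following property. For every row and every interval of positions, the total of the selected vectors over that interval differs from its expectation by at most $20(1+\lceil\log m\rceil)^2$.
\end{lemma}

We apply this lemma twice. As $1/\epsilon\le n$ and $T=O(n^2)$, both applications have $m\le(\kappa n)^{O(1)}$. The error is therefore at most $E$ once $\kappa$ is large enough.

\paragraph*{The Algorithm}
Algorithm~\ref{alg:scheme} gives the outline, and the details of Steps 2--6 follow.

\begin{algorithm}[ht]
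\caption{Scheme$(J,\epsilon)$}\label{alg:scheme}
\begin{algorithmic}[1]
\State Compute an optimal solution $(x,y,z,T)$ of the linear program.
\State Reduce the number of types in use.
\State Select one configuration per job, and match requests to supplies.
\State Arrange the guests of each type in tracks.
\State Assign the tracks to runs.
\State Assemble the blocks and \Return the schedule, stretched by $\rho^{-2}$.
\end{algorithmic}
\end{algorithm}

\emph{Step 2.} This is a form of linear grouping~\cite{FL}. Let each type put weight $ay_\theta$ on its level $s$ and weight $a'y_\theta$ on its level $e$. The total weight is at most $3HT$. Scanning the levels greedily, choose a set $S\supseteq\{1,L+1\}$ of at most $2+3H|\Gamma|/\epsilon$ levels such that the weight strictly between any two consecutive elements is at most $\epsilon T/|\Gamma|$. In every type, round $s$ down and $e$ up to $S$. Transfer its value $y_\theta$ and its guests to the resulting type. Increase each $z_b$ by $\epsilon T/(b|\Gamma|)$. From now on we consider only the at most $|\Gamma|^2|S|^2\le\Lambda$ types with $s,e\in S$.

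\emph{Step 3.} Apply Lemma~\ref{lem:round} to the jobs, with the distributions $x$. There is one row for each $b\in\Gamma$, and there are two rows for each type. A configuration contributes $b/U$ to position $\ell$ of row $b$ for each request of nominal width $b$ at level $\ell$, and $-b/U$ for each such supply. A guest of $\theta$ also has entries $+1$ at position $r$ and $-1$ at position $h_j+1$ of the first row of $\theta$, and the entry $c(C)/(2\eta a)$ at position $1$ of the second. The norm is at most $5$.

Create $N_\theta:=\lceil y_\theta\rceil+2E$ runs of each type. Buy $\lceil z_b+EU/b\rceil$ empty blocks of each width $b\in\Gamma$, and $2E+1$ more of width $a_\theta$ for each type. Match every request to its own bought block or supply of the same nominal width, using only supplies made at or below the level of the request.

The \emph{skeleton} is the forest whose nodes are these bought blocks, the principal jobs, and the runs. The children of a node are the nodes matched to its requests. In particular, a node matched to a request of a guest is a root. Let $\nu(u)$ be the nominal width that node $u$ provides.

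\emph{Step 4.} For each type $\theta$, open $N_\theta$ empty \emph{tracks}, and process the guests of $\theta$ in non-decreasing order of $r$. Append each guest to a track of least total credit among those in which no guest occupies its level $r$. The \emph{value} of a track is its total credit plus its \emph{padding}, which is an empty block bought for it. First give all tracks of $\theta$ the least common amount of padding that makes their average value at least $(1-\delta)(a'-a)$. Then pad each track further, up to the next multiple of $\epsilon a/H$. We show below that all values are at most $\mu a$.

\emph{Step 5.} Number the runs in depth-first order, so that the runs in any subtree of the skeleton are consecutive. Apply Lemma~\ref{lem:round} to the runs. The distribution of a run $v$ of type $\theta$ is that of the value of a uniformly random track of $\theta$. Option $c$ has two entries: $1$ at position $1$ of a row $(\theta,c)$, and $c/(\mu2^{k+1})$ at position $v$ of a row $k$, where $2^k\le a<2^{k+1}$. Let $c_v$ be the value selected for $v$.

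Pair as many runs as possible with distinct tracks of their type and selected value. An unpaired run receives a new track with no guests and padding $c_v$. For an unpaired track, buy an empty block of width $a$.

\emph{Step 6.} Build all blocks from the lowest level upward, applying Lemma~\ref{lem:wrap} to the processing times $\rho^2p_j(\ell)$. Every job takes the blocks matched to its requests. In addition, each guest takes one block at its level $r$. The first guest of a track takes the block matched to the run, or the one bought for an unpaired track. Each later guest takes the block of its predecessor. The run supplies the block of the last guest, or the requested block if there is no guest, followed by the padding. Concatenate all blocks that remain unused, and multiply the start times by $\rho^{-2}$.

\subsection{Analysis of Algorithm~\ref{alg:scheme}}

\begin{theorem}\label{thm:scheme}
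For every $0<\epsilon\le1/2$ and any number of levels, a feasible schedule of makespan at most $(1+\epsilon)\cdot\OPT+(\log n/\epsilon)^{O(1)}\cdot P$ can be computed deterministically in time polynomial in the input length and in $1/\epsilon$.
\end{theorem}

We first check that Steps 3 and 4 can be carried out.

\begin{lemma}\label{lem:match}
The matching in Step~3 exists, and that step buys width at most $(1+\epsilon)T+\Lambda U$.
\end{lemma}
\begin{proof}
Step~2 preserves~\eqref{lp:job}, \eqref{lp:load}, and~\eqref{lp:credit}, and guests remain valid because the intervals $[s,e)$ only grow. Fix $b$ and $\ell$, and let $t\le\ell<t'$ with $t,t'$ consecutive in $S$. The value $\Delta_\theta(b,\ell)$ increases only if a request or supply of nominal width $b$ is moved away from a level strictly between $t$ and $t'$. So the left side of~\eqref{lp:pool} grows by at most $\epsilon T/(b|\Gamma|)$, and~\eqref{lp:pool} is preserved too.

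In Step~3, selecting configurations adds at most $EU/b$ to this left side. Replacing $y_\theta$ by $N_\theta$ adds at most $2E+1$ for each type with $a_\theta=b$. Hence, up to every level, the requests of nominal width $b$ are no more numerous than the bought blocks and supplies of that width. They can be matched greedily by level. The bound on the width follows from~\eqref{lp:cost}.
\end{proof}

\begin{lemma}\label{lem:tracks}
Step~4 places all guests, and every track of type $\theta$ has value at most $\mu a_\theta$. Steps~4 and~5 buy width at most $\epsilon T+\Lambda U$.
\end{lemma}
\begin{proof}
By~\eqref{lp:load} and Lemma~\ref{lem:round}, each level is occupied by at most $(1-\delta)y_\theta+E\le(1-\delta)N_\theta$ guests of $\theta$. By~\eqref{lp:credit}, the total credit of the guests of $\theta$ is within $2\eta aE$ of $(1-\delta)(a'-a)y_\theta$, and hence at most $2\eta aN_\theta$.

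Each guest can therefore choose among at least $\delta N_\theta$ tracks, and the chosen track has credit at most $2\eta a/\delta$ beforehand. The guest adds at most $2\eta a$. The first padding adds at most $2\eta a$, and the second at most $\epsilon a/H\le\eta a$. Every value is thus at most $2\eta a/\delta+5\eta a\le\mu a$.

The first padding totals at most $2\eta a(3E+1)$ per type. The second totals at most $\sum_\theta N_\theta\,\epsilon a_\theta/H\le\epsilon T+\Lambda U$ by~\eqref{lp:cost}. Each type has at most $\mu H/\epsilon+1\le\Lambda$ different values. For each pair $(\theta,c)$, at most $E$ runs or tracks stay unpaired, and each costs at most $U$.
\end{proof}

An individual run may receive much less than its nominal gain $a'-a$. The main point of the analysis is that these deficits do not accumulate.

\begin{lemma}\label{lem:width}
For every node $u$ of the skeleton, the block built for $u$ has width at least $\rho\,\nu(u)$.
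\end{lemma}
\begin{proof}
The widths are well defined, since a block supplied at some level is made of empty blocks and of blocks supplied at lower levels. In the subtree of $u$, let $F$ be the total width of the bought blocks and $V$ the set of runs. A principal job supplies at most the nominal width that it requests, so
\[
\nu(u)\ \le\ F+\sum_{v\in V}(a'_v-a_v).
\]
Also, $\nu$ does not decrease from a child to its parent, because $a'\ge a$ and $\rd{d}\ge b$ whenever $d\ge b\in\Gamma$. Hence the runs of $V$ have entries only in rows $k$ with $2^k\le\nu(u)$. They form an interval of positions, and the expectation of $c_v$ is at least $(1-\delta)(a'_v-a_v)$. Lemma~\ref{lem:round} gives
\[
\sum_{v\in V}c_v\ \ge\ (1-\delta)\sum_{v\in V}(a'_v-a_v)-\sum_{k\ge0:\,2^k\le\nu(u)}E\mu2^{k+1}
\ \ge\ (1-\delta)\sum_{v\in V}(a'_v-a_v)-\delta\,\nu(u).
\]
Together, these inequalities yield
\begin{equation}\label{eq:sub}
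F+\sum_{v\in V}c_v\ \ge\ (1-2\delta)\,\nu(u).
\end{equation}

We show by induction on $\nu(u)$ that the width of $u$ is at least $(1-2\delta)^{1+\log\nu(u)}\nu(u)$. This width equals $F$ plus, for each $v\in V$, the padding of its track and the widths of the blocks requested by its guests. Each such block has nominal width at most $2\eta a_v\le\nu(u)/2$; in particular there is none if $\nu(u)=1$. By induction, its width is at least $\varphi:=(1-2\delta)^{\log\nu(u)}$ times its nominal width. Since $c(C)\le d(C)$, run $v$ contributes at least $\varphi c_v$, and~\eqref{eq:sub} completes the induction. Finally, $(1-2\delta)^{\lambda}\ge1-2\delta\lambda=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
By Lemma~\ref{lem:width}, job $j$ has taken width at least $\rho^2p_j(\ell)$ by each level $\ell$ that its configuration covers. From its level $r$ on, a guest holds width at least $\rho a\ge\rho^2P_j$. Every block is available when it is taken, because the guests of a track occupy disjoint intervals of levels within $[s,e-1]$. So Lemma~\ref{lem:wrap} applies in Step~6, and the stretched schedule is feasible.

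By Lemmas~\ref{lem:match} and~\ref{lem:tracks}, its makespan is at most $\rho^{-2}\bigl((1+2\epsilon)T+\Lambda U\bigr)$. By Lemma~\ref{lem:lp}, this is at most $(1+O(\epsilon))\OPT+\Lambda P$. All steps handle polynomially many objects and take polynomial time.
\end{proof}

\section{A Lower Bound for Approximation Schemes}\label{sec:hard}

We use Gap-ETH~\cite{Dinur,MR} in the following form. There is a constant $0<\gamma<1$ such that no algorithm with running time $O(2^{\gamma D})$ distinguishes satisfiable 3-CNF formulas with $D$ clauses from those in which every assignment violates at least $\gamma D$ clauses.

\begin{theorem}\label{thm:hard}
Assume Gap-ETH. There is a constant $c_0>0$ such that, for every sufficiently small fixed $\epsilon>0$, no deterministic $(1+\epsilon)$-approximation algorithm for unbounded $L$ runs in time $O(N^{c_0/\epsilon})$ on inputs of length $N$. This holds even if each job has at most four distinct processing times.
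\end{theorem}

\paragraph*{The Construction}
Consider a formula with clauses $1,\dots,D$, each having three literal occurrences, and fix an integer $K\ge2$. Choose integers $q_1>\dots>q_D$ with $q_c/q_{c+1}=1+1/K$. Put $m_c:=\lceil q_1/q_c\rceil$ and $G:=20Dq_1$, so that $q_1\le m_cq_c\le2q_1$. The number of jobs will be $n=O(De^{D/K})$ and depends only on the ratios of the $q_c$. We scale the $q_c$ so that $n\le\gamma Dq_1/(2K)$.

A \emph{rectangle} is a job with the same processing time, its width, on all its levels. For clause $c$ there are $m_c$ \emph{narrow} rectangles of width $q_c$ and $2m_c$ \emph{wide} rectangles of width $2q_c$, all of height $c$. The total width $S$ of the clause rectangles is at most $G/2$. Put $T^*:=6G+S$.

All other jobs are \emph{big}. A big job has a \emph{size} $k\in\{1,2,3\}$ and is \emph{active} on an interval of levels that ends at its height. Its processing time is $kG$ on these levels and, unless stated otherwise, $1$ below them. The big jobs form three sequences, the \emph{lines} $A$, $B$, and $Z$. These begin with \emph{initial rectangles} of sizes $3$, $2$, and $1$, respectively, which are active from level~$1$.

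At a \emph{crossing} of two lines at level $t$, their current jobs receive the heights $t$ and $t+1$ in some order, and each of the two lines continues with a new job that is active from level $t+2$. Crossings take place at the levels $D+1,D+4,D+7,\dots$. If the last is at level $t$, the three jobs current after it receive the height $L:=t+2$. A \emph{round} consists of four consecutive crossings:
\[
\begin{array}{l|cccc}
\text{lines}&(A,Z)&(B,Z)&(A,Z)&(B,Z)\\\hline
\text{sizes of the new jobs}&(1,1)&(1,3)&(2,1)&(2,1)
\end{array}
\]
For each variable in turn, we make one crossing $(A,B)$ with new sizes $(2,2)$. We then make $m_c$ rounds for each occurrence of the variable in a clause $c$, treating the positive occurrences first.

Suppose the first crossing of such a round is at level $t$. Its new job on line $A$ is a \emph{literal job} of the occurrence. This job has processing time $1$ on levels $1,\dots,c$, time $q_c$ on levels $c+1,\dots,t$, and time $2q_c$ on level $t+1$. At this crossing, the height $t+1$ goes to the old job of $A$ if the occurrence is positive, and to the old job of $Z$ otherwise.

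A \emph{slot assignment} gives each big job a slot in $\{1,2,3\}$ that is at least its size, so that jobs active on a common level have different slots. The job of the third line is active throughout a crossing. Hence the two new jobs receive the slots of the two old ones, and the lines either keep or \emph{exchange} their slots. The old job in the slot of a new job is its \emph{predecessor}. A literal job \emph{pays} if its predecessor has height $t+1$.

\begin{lemma}\label{lem:slots}
For every truth assignment, there is a slot assignment in which exactly the jobs of the false literals pay. For every slot assignment, there is a truth assignment for which all jobs of the false literals pay.
\end{lemma}
\begin{proof}
A positive literal job pays exactly when there is no exchange at its crossing, and a negative one exactly when there is. Before and after each round, $A$ and $B$ hold the slots $2$ and $3$ in some order. Call the state \emph{true} if $A$ holds slot $3$, and \emph{false} otherwise. The crossing $(A,B)$ can set either state. Each state can be maintained through a round, with the following slots for $(A,B,Z)$:
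\begin{align*}
\text{true:}&\quad(3,2,1)\to(1,2,3)\to(1,2,3)\to(3,2,1)\to(3,2,1),\\
\text{false:}&\quad(2,3,1)\to(2,3,1)\to(2,1,3)\to(2,1,3)\to(2,3,1).
\end{align*}
This proves the first claim.

In any slot assignment, $Z$ holds slot $3$ after the second crossing of a round. So a round that starts in state true has an exchange at its first crossing. After such an exchange, $A$ holds slot $1$ and must take slot $3$ at the third crossing. So any round with an exchange at its first crossing ends in state true.

Give each variable the value of the state between its positive and its negative rounds. If this is true, all its negative rounds begin with an exchange. If it is false, none of its positive rounds does.
\end{proof}

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then $\OPT\le T^*+n$.
\end{lemma}
\begin{proof}
Take the slot assignment of a satisfying assignment. At most $2m_c$ of the $3m_c$ literal jobs of clause $c$ pay. Match these $3m_c$ jobs with the rectangles of $c$ so that paying jobs get wide ones.

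Every rectangle forms a block of its own width. Every other job takes an empty block of width $1$ at level $1$, and takes the block of its predecessor as soon as it is available. A literal job also takes its rectangle at level $c+1$. Blocks in slot $k$ have width at least $kG$, so Lemma~\ref{lem:wrap} applies. The width bought is at most $T^*+n$.
\end{proof}

\begin{lemma}\label{lem:no}
If every assignment violates at least $\gamma D$ clauses, then $\OPT\ge T^*+\gamma Dq_1/K$.
\end{lemma}
\begin{proof}
Let $\sigma$ be feasible with makespan $T^*+x$. We may assume $x<G/2$. The rectangles occupy disjoint time intervals, and no other job starts inside them. The three initial rectangles leave four gaps of total length $S+x<G$, and no big job can start in the last gap. Give each initial rectangle, and each big job that starts in the gap just before it, the size of that rectangle as its slot.

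We check that this is a slot assignment. Two jobs with the same slot start less than $G$ apart. By feasibility, the height of the later one lies below all active levels of the earlier one. So their active levels are disjoint, and the jobs of a slot start in order of decreasing height. In particular, each slot contains one of the three jobs of height $L$. A job whose size exceeds its slot would extend, on its top level, beyond the end of the next gap. It would then exceed the makespan or cover the start of a job of height $L$, which is impossible.

Take the truth assignment given by Lemma~\ref{lem:slots}. For a literal job $j$ of clause $c$, let $R_j$ be the half-open interval from the start of $j$ to the start of its predecessor, which is the next big job to start. These intervals are pairwise disjoint, and each rectangle is contained in $R_j$ or disjoint from it. The length of $R_j$ is at least $q_c$, and at least $2q_c$ if $j$ pays. A rectangle that starts within the first $q_c$ time units of $R_j$ has height at most $c$.

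Give value $K$ per unit to the time covered by no rectangle; this totals $Kx$. Give each rectangle of clause $c$ the value $Kq_c$, except that the wide rectangles of a violated clause have value $(K+1)q_c$. Since $K\ge2$, each clause rectangle has value at least its width. We claim that $R_j$ has value at least $Kq_c$, and at least $(K+1)q_c$ if $c$ is violated.
\begin{itemize}
\item If $R_j$ contains a wide rectangle of $c$ or a rectangle of a clause $c'<c$, this rectangle suffices, because $Kq_{c'}\ge(K+1)q_c$.
\item Otherwise, either a narrow rectangle of $c$ starts within the first $q_c$ time units of $R_j$, or these units are uncovered. In both cases $R_j$ has a part of length $q_c$ and value $Kq_c$. If $c$ is violated, then $j$ pays, and the rest of $R_j$ has length, and hence value, at least $q_c$.
\end{itemize}
Summing over all literal jobs and cancelling $\sum_c3m_cKq_c$ gives
\[
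\sum_{c\text{ violated}}3m_cq_c\ \le\ Kx+\sum_{c\text{ violated}}2m_cq_c .
\]
As $m_cq_c\ge q_1$, we obtain $x\ge\gamma Dq_1/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We have $T^*+n\le131Dq_1$ and $n\le\gamma Dq_1/(2K)$. So the bounds of Lemmas~\ref{lem:yes} and~\ref{lem:no} differ by a factor greater than $1+\gamma/(300K)$. With $K:=\lfloor\gamma/(300\epsilon)\rfloor$, a $(1+\epsilon)$-approximation distinguishes the two cases.

Since $L=O(n)$, the instance has length $N\le D^{O(1)}e^{2D/K}$ for fixed $K$, and it can be built in time $N^{O(1)}$. Also $1/\epsilon\le600K/\gamma$. An approximation algorithm with running time $O(N^{c_0/\epsilon})$ would thus solve the gap problem in time polynomial in $D$ times $e^{O(D/K)+1200c_0D/\gamma}$. This is $O(2^{\gamma D})$ when $c_0$ and $\epsilon$ are sufficiently small.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics} 3, 1981.
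\bibitem{BKKRT} A.~L. Buchsbaum, H.~Karloff, C.~Kenyon, N.~Reingold, and M.~Thorup. OPT versus LOAD in dynamic storage allocation. \emph{SIAM Journal on Computing} 33, 2004.
\bibitem{BD} A.~Burns and R.~I. Davis. A survey of research into mixed criticality systems. \emph{ACM Computing Surveys} 50, 2017.
\bibitem{CFLP} R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.
\bibitem{DS} P.~Dell'Olmo and M.~G. Speranza. Approximation algorithms for partitioning small items in unequal bins to minimize the total size. \emph{Discrete Applied Mathematics} 94, 1999.
\bibitem{Dinur} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{Durr} C.~D\"urr, Z.~Hanz\'alek, C.~Konrad, Y.~Seddik, R.~Sitters, \'O.~C. V\'asquez, and G.~Woeginger. The triangle scheduling problem. arXiv:1602.04365, 2016.
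\bibitem{ET} L.~Epstein and T.~Tassa. Vector assignment schemes for asymmetric settings. \emph{Acta Informatica} 42, 2006.
\bibitem{FL} W.~Fernandez de la Vega and G.~S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. \emph{Combinatorica} 1, 1981.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HTS} Z.~Hanz\'alek, T.~Tunys, and P.~\v{S}\r{u}cha. An analysis of the non-preemptive mixed-criticality match-up scheduling problem. \emph{Journal of Scheduling} 19, 2016.
\bibitem{HKLW} Y.-T. Hsieh, M.-J. Kao, J.-Y. Liu, and H.-L. Wang. Job scheduling under base and additional fees, with applications to mixed-criticality scheduling. arXiv:2507.15434, 2025.
\bibitem{KK} N.~Karmarkar and R.~M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{FOCS}, 1982.
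\bibitem{KLRTVV} R.~M. Karp, F.~T. Leighton, R.~L. Rivest, C.~D. Thompson, U.~V. Vazirani, and V.~V. Vazirani. Global wire routing in two-dimensional arrays. \emph{Algorithmica} 2, 1987.
\bibitem{Knowlton} K.~C. Knowlton. A fast storage allocator. \emph{Communications of the ACM} 8, 1965.
\bibitem{Levin} A.~Levin. Approximation schemes for the generalized extensible bin packing problem. arXiv:1905.09750, 2019.
\bibitem{MR} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.
\bibitem{NSH16} A.~Novak, P.~\v{S}\r{u}cha, and Z.~Hanz\'alek. On solving non-preemptive mixed-criticality match-up scheduling problem with two and three criticality levels. arXiv:1610.07384, 2016.
\bibitem{NSH19} A.~Novak, P.~\v{S}\r{u}cha, and Z.~Hanz\'alek. Scheduling with uncertain processing times in mixed-criticality systems. \emph{European Journal of Operational Research} 279, 2019.
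\bibitem{VdC} J.~M. Val\'erio de Carvalho. Exact solution of bin-packing problems using column generation and branch-and-bound. \emph{Annals of Operations Research} 86, 1999.
\bibitem{Vestal} S.~Vestal. Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance. In \emph{RTSS}, 2007.
\end{thebibliography}

\appendix
\section{Proofs of Technical Lemmas}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:pool}}\label{app:pool}

We define a threshold $Y$ for each moment between operations, working backward from $Y=0$ at the end. Call an operation $\Get(x)$ \emph{critical} if, for the threshold $Y$ just after it, we have $x\ge Y$ and the operation buys width or removes a block narrower than $Y$. The threshold just before a critical operation is $2x$. All other operations leave it unchanged. Thus $Y$ is non-increasing in time, and it is always zero or twice the argument of some $\Get$.

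Let $\Phi$ be the total width of the pool blocks that are narrower than the current threshold. It is zero at the beginning and at the end, and it changes as follows.
\begin{itemize}
\item A $\Put$ raises $\Phi$ by its width if this is less than $Y$, and leaves $\Phi$ unchanged otherwise.
\item A non-critical $\Get(x)$ with $x\ge Y$ buys nothing and leaves $\Phi$ unchanged.
\item A non-critical $\Get(x)$ with $x<Y$ removes only blocks counted in $\Phi$. So $\Phi$ changes by the width bought minus $x$.
\item A critical $\Get(x)$ also removes only counted blocks. As it removes the widest blocks first, it leaves no block whose width is at least the new threshold and at most $x$. The drop of the threshold therefore has no effect, and again $\Phi$ changes by the width bought minus $x$.
\end{itemize}
Hence the width bought equals the total width of the $\Get$s minus that of the $\Put$s, where we count only operations whose width is less than the threshold just before them.

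Let $X_\ell$ be the threshold at the beginning of level $\ell$. The $\Put$s of that level have threshold exactly $X_\ell$, and its $\Get$s have threshold at most $X_\ell$. The counted $\Put$s are thus exactly the light ones, and every counted $\Get$ is light. \qed

\subsection{Proof of Lemma~\ref{lem:lp}}\label{app:lp}

\paragraph*{A shallow forest.}
Take an integral optimal schedule $\sigma$, and group the jobs by the value of $\lfloor\epsilon\sigma(j)/P\rfloor$. Shifted to start at time $0$, each group is a schedule of makespan at most $P/\epsilon+P\le U$. There are at most $\epsilon\OPT/P+1$ groups, so these makespans total at most $T_0:=(1+\epsilon)\OPT+U$. Consider the union of their forests. All its widths lie in $[U]$. The leaves have total width at most $T_0$, and so do the cells of any one level.

The \emph{class} of a node of width $w$ is $\lfloor\log_{1+\eta}w\rfloor$. There are at most $\lambda/\eta$ classes. Call a job \emph{passive} if it has a child that is a job of the same class. This \emph{main child} is unique because $\eta<1$, and the other children are \emph{side children}. The passive jobs split into maximal sequences $j_1,\dots,j_q$ in which $j_{i-1}$ is the main child of $j_i$. The main child $j_0$ of $j_1$ is not passive. The side children of the sequence have total width $W_{j_q}-W_{j_0}<\eta W_{j_0}$, so they lie in lower classes.

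Contract each such sequence into a \emph{run node} of width $W_{j_q}$, whose children are $j_0$ and the side children. A downward path now meets each class in at most two non-leaf nodes, namely a run node and its child $j_0$. It therefore has at most $2\lambda/\eta+1\le H$ nodes.

Define $\nu(u):=\rd{w}$ for a leaf $u$ of width $w$, and $\nu(u):=\rd{\sum_v\nu(v)}$ for any other node, where $v$ ranges over its children. Every node $u$ of width $w$ then satisfies
\begin{equation}\label{eq:nominal}
(1-\epsilon)\,w\ \le\ (1-\epsilon/H)^H\,w\ \le\ \nu(u)\ \le\ w .
\end{equation}

\paragraph*{A feasible solution.}
Start with all variables at zero, and add $1$ to $z_{\nu(u)}$ for each leaf $u$. A job that is not passive receives, with weight $1$, the principal configuration that requests the nominal widths of its children at the levels at which it takes them. This covers all its levels by Lemma~\ref{lem:forest} and~\eqref{eq:nominal}.

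For a run node $u$ with sequence $j_1,\dots,j_q$, add $1$ to $y_\theta$, where
\[
\theta=(a,a',s,e):=\bigl(\nu(j_0),\ \nu(u),\ h_{j_0}+1,\ h_{j_q}+1\bigr).
\]
Let $\bar d$ be the total nominal width of the side children. It is positive, as every job has a leaf. Also $\bar d\le\eta W_{j_0}\le2\eta a$ and $a\le a'\le a+\bar d$, so $\theta$ is a type.

Let job $j_i$ request the nominal widths of its side children at the levels at which it takes them, and put $r:=h_{j_{i-1}}+1$. Below level $r$ the job takes only side children, so these levels are covered. Moreover, $P_{j_i}\le(1+\eta)W_{j_0}\le(1+\eta)a/(1-\epsilon)$ gives $a\ge\rho P_{j_i}$. With these requests and this $r$, we distribute the job over guest configurations as follows.
\begin{itemize}
\item With weight $1-\delta$, it is a guest of $\theta$. A fraction $(a'-a)/\bar d$ of this weight has credit $d(C)$, and the rest has credit $0$.
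\item With weight $\delta$ and credit $0$, it is a guest of the \emph{spare type} $(2^k,2^k,1,L+1)$, where $2^{k-1}<a\le2^k$.
\end{itemize}
Finally, for each of the $\lambda$ values $k=0,\dots,\log U$, add $4\delta T_0/2^k$ both to the $y$-variable of the spare type and to $z_{2^k}$.

Constraint~\eqref{lp:job} is clear. For~\eqref{lp:pool}, the spare runs are covered by the last additions to $z$. Every other request corresponds to a distinct node, which is either a leaf or supplied at the level of the request.

The jobs of one run node occupy disjoint sets of levels, each with weight $1-\delta$, and their weighted credits total $(1-\delta)(a'-a)$. This gives~\eqref{lp:load} and~\eqref{lp:credit} for the types of the run nodes. For a spare type, both sides of~\eqref{lp:credit} vanish. A guest of the $k$th spare type that occupies level $\ell$ has $w_j(\ell)\ge W_{j_0}>2^{k-1}$. There are at most $2T_0/2^k$ such jobs, each of weight $\delta$, and~\eqref{lp:load} follows.

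We have $\sum_bbz_b\le T_0+4\delta\lambda T_0=(1+4\epsilon)T_0$. Run nodes of the same class have disjoint sets of leaves, so $\sum_\theta a_\theta y_\theta\le(\lambda/\eta)T_0+4\epsilon T_0\le HT_0$. Thus~\eqref{lp:cost} holds with $T=(1+4\epsilon)T_0$.

\paragraph*{Solving the program.}
We use an arc-flow formulation, as is done for bin packing~\cite{VdC}. Fix a job $j$ and a kind of configuration. For a guest, also fix $\theta$, $r$, and whether the credit is $0$ or $d(C)$. There are polynomially many valid choices, since $|\Gamma|\le U=O(n/\epsilon)$.

For each choice, build an acyclic graph on the pairs $(\ell,w)$, where $w\in\{0,\dots,U\}$ is the width requested so far. For $\ell\le h_j$, an arc from $(\ell,w)$ to $(\ell,w+b)$ stands for a request of nominal width $b$ at level $\ell$. An arc from $(\ell,w)$ to $(\ell+1,w)$ exists if $w\ge\rho\,p_j(\ell)$ or level $\ell$ need not be covered. Each node $(h_j+1,w)$ with an admissible total $w$ has an arc to a sink. This last arc determines the supply, or the credit and the occupied levels.

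Paths from $(1,0)$ to the sink represent the configurations, and every coefficient in \eqref{lp:job}--\eqref{lp:credit} is a sum of contributions of the arcs of the path. Replacing $x$ by arc flows therefore gives an equivalent program of polynomial size. Decomposing an optimal flow into paths gives a solution with polynomially many non-zero variables. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

Let $k:=1+\lceil\log m\rceil$. Regard the probabilities as variables in $[0,1]$. For each row and each dyadic interval of positions, consider the linear form that gives the total over that interval. A position lies in $k$ dyadic intervals, so the absolute coefficients of one variable, over all forms, sum to at most $5k$.

Let $F$ be the set of variables whose current values are fractional, and suppose $F\neq\emptyset$. Call a form \emph{heavy} if its absolute coefficients on $F$ sum to more than $10k$. There are fewer than $|F|/2$ heavy forms. An item with a variable in $F$ has at least two, so there are at most $|F|/2$ such items. Freeze the integral variables. Require that each heavy form have its original value and that the variables of each item sum to $1$. These are fewer than $|F|$ equations on $F$, and the current point satisfies them. Move to a vertex of the polytope that they define in $[0,1]^F$. At this vertex at least one more variable is integral. Repeat until $F$ is empty; this takes polynomial time.

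A form keeps its original value as long as it is heavy. Once it is not heavy, it never becomes heavy again, and its value changes by at most $10k$ in total. Every interval is a disjoint union of at most $2k$ dyadic intervals, so its error is at most $20k^2$. \qed

\end{document}
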